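# When Model Differentiation Can Replace Money: A One-Half Threshold for Federated Learning Oligopolies With Concave Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competitors who train a common model through federated learning (FL) risk a price war. Huang, Dachille, and Liu proposed avoiding it by degrading some of the models, which needs no payments but lowered customer surplus in their experiments. We determine when model differentiation can do as well as money. We consider any number of price-setting organizations, customers who may decline to buy, and a coordinator who sets each model's accuracy separately on a continuum of tasks. The benchmark is the best mechanism with transfers, menus, and full control of prices. For valuations with a continuous nondecreasing density, including the uniform one, and total revenue below the monopoly level, we prove that differentiation attains the benchmark in some price equilibrium if and only if no organization is to earn more than half of the revenue. In that equilibrium, no customer buys a degraded model. By contrast, degrading a model equally on all tasks gives one organization at least four fifths of the revenue in every pure equilibrium. For uniform valuations and at least four equal organizations with a concave learning curve, our mechanism makes full collaboration core stable, under worst-case beliefs about leaving, with no loss of customer surplus. Task-independent degradation with pure prices cannot do so. For every continuous positive density, the same threshold separates nearly quadratic from linear welfare loss at small revenues.**

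***Index Terms*—Business competition, core stability, federated learning (FL), mechanism design without money, model differentiation.**

## I. INTRODUCTION

### A. Motivations

Federated learning (FL) lets several organizations build a better model than any of them could train alone. When they sell to the same customers, however, a common model makes their services alike and drives prices down. Huang, Dachille, and Liu [1] showed that three organizations may refuse to collaborate for this reason, even when training is free.

Payments could restore the incentive, but revenue sharing among competitors raises concerns about collusion. The remedy in [1] is *model differentiation*: some organizations deploy less accurate versions of the model. This raised revenue and social welfare in the reported experiments. It also reduced customer surplus by 9.8%, and [1] left open the design of a mechanism that avoids such a loss.

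Accuracy looks like a poor substitute for money. A payment moves value from one party to another, whereas degrading a model appears to destroy it. This leads to our first question.

*Question 1: When can model differentiation achieve what the best monetary mechanism achieves?*

We use the fact that a model's accuracy can vary across tasks, such as diseases, languages, or product categories. On each task, our mechanism gives one organization the full model and at most one rival a weaker version. Nobody buys the weaker version, but its availability limits the price of the full one. A suitable distribution of accuracy gaps makes the planner's preferred price an equilibrium.

Under concave demand, this works for every division of revenue in which no organization receives more than half. We also prove that no form of differentiation can pass this threshold, except at the monopoly revenue. The reason is that the customers who deter an organization from raising its price also tempt its rivals to cut theirs. The rivals resist only if they have enough revenue to lose.

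Organizations must also be willing to stay in the federation, which raises a second question.

*Question 2: Can full collaboration be made stable without payments and without harming customers?*

We answer it by applying our characterization to the revenues that coalitions could claim by leaving.

### B. Key Contributions

The results hold for any number of organizations. Unless stated otherwise, they assume a continuous nondecreasing valuation density.

1) *Exact Threshold:* Below the monopoly revenue, differentiation matches the best monetary mechanism in some equilibrium exactly when no organization earns more than half of the total (Theorem 1).

2) *Optimal Mechanism:* We construct models under which the optimal price is a strict equilibrium, provided all revenues are positive, and every buyer receives full accuracy (Theorem 2). The coordinator neither observes prices nor handles money.

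3) *Limits of Differentiation:* We bound the welfare loss caused by a majority earner over all differentiation schemes and mixed equilibria (Theorem 3). Under task-independent differentiation with pure prices, the organizations outside the top $k$ earn at most a fraction $5^{-k}$ of the revenue (Proposition 2).

4) *Stability and Customer Surplus:* If every organization has an interchangeable peer, the best stable monetary outcome needs no money. For uniform valuations, at least four equal organizations, a concave learning curve, and worst-case beliefs about leaving, stability costs customers nothing relative to separate training (Theorem 4).

Section II discusses earlier work, and Section III gives the model. Sections IV and V treat monetary mechanisms and task-independent differentiation. Section VI answers both questions. Section VII works through an example, Section VIII covers other distributions and limitations, and Section IX concludes. All proofs are in the Appendix.

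## II. RELATED WORK

### A. Coalition in FL

Donahue and Kleinberg [2] studied stable coalitions of participants who care only about their own error. Tang et al. [3] analyzed the core of data exchange when accuracy determines market share, assuming that outsiders respond to a deviation by pooling their data. Gabszewicz et al. [4] studied the core of a price cartel with vertically differentiated products.

Prices are absent from [2] and [3] and are set jointly within coalitions in [4]. Here the members of a coalition continue to compete in prices.

### B. Incentive Design in FL

Model quality serves as a reward in [5] and [6]. Colin-Mourre et al. [7] gave a Pareto-optimal, strategyproof data-sharing contract for competitors in a market without prices. Huang et al. [8] used transfers in an FL duopoly.

Our concern is the comparison between the two instruments. To our knowledge, no earlier work characterizes when allocating accuracy is as good as an arbitrary monetary mechanism.

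### C. Business Competition and Market Design

The closest works are [1] and Werner et al. [9], who designed a training protocol under which neither of two vertically differentiated firms loses revenue. Tsoy and Konstantinov [10] studied data sharing under price and quantity competition. These papers describe each model by one quality level. Specialization across inputs or error types appears in [11] and [12] as a choice of individual firms. Jing [13] compared profits along a quality ladder.

Several of our tools have precedents. The benchmark uses standard screening arguments [14]. Shaping demand so that a seller is indifferent over a range of prices comes from information design [15], [16]. In particular, Armstrong and Zhou [16] shape perceived differentiation in a duopoly subject to bounds imposed by price deviations. Mixed pricing with captive and contested customers follows [17] and [18].

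Our coordinator cannot shape willingness to pay directly. It chooses only an accuracy gap, which is multiplied by a private valuation. We invert this multiplication with a level-crossing argument of the kind used in renewal theory [19].

## III. SYSTEM MODEL

We follow [1] with four changes. The number of organizations is arbitrary. Customers may abstain, as in [9] and the noncompetitive case of [1]. Each coalition has one trained model. Finally, a coordinator chooses the deployed accuracies, which may depend on the task.

### A. Federated Learning Process

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. A coalition $\mathcal S$ can train a model of accuracy $A(\mathcal S)$. We choose units so that $A(\mathcal N)=1$. Tasks are indexed by $x\in[0,1]$.

*Definition 1:* A *release* is a profile of measurable functions $q_n:[0,1]\to[0,1]$, where $q_n(x)$ is the accuracy that organization $n$ deploys on task $x$. It is *scalar* if every $q_n$ is constant.

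The mechanism of [1] produces scalar releases. As in [1], deployed accuracy may fall below local accuracy; Proposition 3 treats the case where it cannot. Releases are deterministic unless we call them *random*, in which case one is drawn publicly before pricing and all quantities are expectations.

### B. Customer Strategy and Objective

There is a unit mass of customers. Each has a uniformly distributed task $x$ and an independent private valuation $\theta\in[0,1]$ with CDF $H$. Throughout, the density $h$ is continuous on $[0,1]$ and positive on $(0,1]$.

A customer obtains $\theta q_n(x)-p_n$ from organization $n$ and zero from abstaining. She chooses a best option, and identical offers share their customers equally. Define

$$\bar H=1-H,\qquad r(p)=p\bar H(p),\qquad r^*=\max_p r(p),\qquad \ell(p)=\int_0^p\theta h(\theta)\,d\theta .$$

If the full model is sold at price $p$, then $r(p)$ is the revenue and $\ell(p)$ is the welfare lost on excluded customers.

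*Assumption 1 (Concave Demand):* The density $h$ is nondecreasing.

This includes the uniform distribution assumed in [1]. It makes $r$ strictly concave on $[0,1]$, with a unique maximizer $t^*$.

### C. Organizations' Decisions and Revenues

Each organization posts one price $p_n\ge0$ and has zero costs. We write $\boldsymbol R=(R_1,\dots,R_N)$ for the revenue vector and $R=\sum_nR_n$ for its total. Organization $n$ is a *majority earner* if $R_n>R/2$.

Social welfare $W$ is the sum of $R$ and customer surplus $C$. The *welfare loss* is $L=\mathbb E[\theta]-W$, so

$$C=\mathbb E[\theta]-R-L. \tag{1}$$

### D. Three-Stage Game Formulation

In Stage I, the coalition forms and the coordinator announces a release. In Stage II, the organizations set prices simultaneously. In Stage III, customers choose. An *equilibrium* of a release is a Nash equilibrium, possibly mixed, of the Stage II game.

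## IV. MONETARY CASE

A *monetary mechanism* is run by a planner who observes each customer's task and offers her any menu of accuracies and payments. The planner may randomize, and it divides the net receipts into arbitrary nonnegative revenues $R_n$. Valuations remain private and purchase remains voluntary. This class contains revenue sharing, price regulation, and every equilibrium of every release.

*Proposition 1:* Under Assumption 1, no monetary mechanism raises more than $r^*$. Let $t\in(0,t^*]$. Every monetary mechanism that raises at least $r(t)$ has $L\ge\ell(t)$. Equality holds exactly when, almost surely, customers with $\theta>t$ receive accuracy 1 at price $t$ and the others receive accuracy 0 and pay nothing.

By (1), this outcome maximizes both welfare and customer surplus for the required revenue.

*Definition 2:* Let $R=r(t)$ with $t\in(0,t^*]$. An equilibrium *matches money at* $\boldsymbol R$ if its revenue vector is $\boldsymbol R$ and its welfare loss is $\ell(t)$.

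## V. COMPETITIVE CASE WITH SCALAR DIFFERENTIATION

Scalar releases can divide revenue only very unequally.

*Proposition 2:* Under Assumption 1, take a pure equilibrium of a scalar release, and order the organizations so that $R_1\ge\dots\ge R_N$. Then

$$\sum_{n>k}R_n\le5^{-k}R,\qquad k=1,\dots,N-1. \tag{2}$$

The leader therefore earns at least four fifths of the total. To pay every organization at least $c$, a scalar release must collect at least $5^{N-1}c$ from customers, while a monetary mechanism needs only $Nc$. This holds however the scalar accuracies are chosen.

## VI. COMPETITIVE CASE WITH TASK-DEPENDENT DIFFERENTIATION

Our main theorem answers Question 1.

*Theorem 1:* Under Assumption 1, let $\boldsymbol R\ge0$ have total $R\in(0,r^*]$. Some release has an equilibrium that matches money at $\boldsymbol R$ if and only if

$$\max_nR_n\le R/2\qquad\text{or}\qquad R=r^*. \tag{3}$$

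When (3) holds, the equilibrium can be taken pure. When (3) fails, random releases cannot match money either.

For $R=r^*$, it suffices to give organization $n$ exclusive use of the full model on a fraction $R_n/R$ of the tasks. For $R<r^*$, Theorem 2 gives sufficiency and Theorem 3 gives necessity.

### A. Owner–Challenger Mechanism

Suppose that on some task an *owner* has accuracy 1, a *challenger* has accuracy $1-g$, and everyone else has accuracy 0. If the challenger charges $t$ and the owner charges $t+\varepsilon$, the owner's demand on that task is

$$D_g(\varepsilon)=\bar H\big(\max\{t+\varepsilon,\ \varepsilon/g\}\big),\qquad\varepsilon\ge0. \tag{4}$$

For a fixed $g>0$, the challenger has no effect on small price increases. A single gap therefore cannot hold the price below $t^*$. Mixtures of gaps are much more flexible.

*Lemma 1:* Under Assumption 1, let $t>0$ and $0<b<1-t$. Let $T:[0,\infty)\to[0,\infty)$ be convex, with $T(0)=\bar H(t)$, a finite right derivative at 0, and $T=0$ on $[b,\infty)$. Then some probability measure $\Gamma$ on $(0,b]$ satisfies

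$$\int D_g(\varepsilon)\,\Gamma(dg)=T(\varepsilon)\qquad\text{for all }\varepsilon\ge0 .$$

The proof gives $\Gamma$ explicitly in (9). Algorithm 1 uses it to make the owner's revenue flat, or slightly decreasing, just above the target price.

**Algorithm 1: Owner–Challenger Mechanism**

*Input:* A vector $\boldsymbol R$ with $0<R<r^*$ and no majority earner, and a parameter $\kappa\in[0,R)$.

1. Set $s_n=R_n/R$, and let $t\in(0,t^*)$ solve $r(t)=R$.
2. Put $\rho(p)=R-\kappa(p-t)^2$. Let $\alpha$ be the minimum of $\rho(p)/r(p)$ over $p\in[t,1)$, attained at $p=t+b$.
3. Obtain $\Gamma$ from Lemma 1 for the function that vanishes beyond $b$ and equals
$$T(\varepsilon)=\frac1{1-\alpha}\left[\frac{\rho(t+\varepsilon)}{t+\varepsilon}-\alpha\bar H(t+\varepsilon)\right]\quad\text{on }[0,b].$$
Let $\Lambda$ be the measure $(1-\alpha)\Gamma$ plus an atom of mass $\alpha$ at $g=1$.
4. Label the tasks by pairs $(z,g)$ so that $z$ is uniform on a circle of length 1 and $g$ is independent with law $\Lambda$.
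5. Divide the circle into half-open arcs of lengths $s_1,\dots,s_N$. A task's owner is the organization whose arc contains $z$. Its challenger is the one whose arc contains $z+1/2$.
6. Release accuracy 1 to the owner, $1-g$ to the challenger, and 0 to all others.

Since $s_n\le1/2$, the owner and challenger always differ. Organization $n$ owns a fraction $s_n$ of the tasks and challenges on another fraction $s_n$.

### B. Stage II—Organization Pricing

The gaps are designed to deter price increases. The main difficulty is to show that the same gaps do not reward price cuts.

*Theorem 2:* Under Assumption 1, Algorithm 1 is well defined. For $\kappa=0$ and for all sufficiently small $\kappa>0$, its release has the following properties.

1) The profile $p_1=\dots=p_N=t$ is an equilibrium and matches money at $\boldsymbol R$.
2) If $\kappa>0$, then $t$ is the unique best response in this profile for every organization with $R_n>0$.
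3) By charging $t^*$, organization $n$ earns at least $R_n-s_n\kappa$, whatever its rivals charge.

By the third property, the choice $\kappa=0$ gives every organization at least its target revenue in *every* equilibrium.

A coordinator may be unable to stop an organization from using its local model. For moderate revenue targets, it does not need to.

*Proposition 3:* Under Assumption 1, run Algorithm 1 with $\kappa=0$. Let organization $n$ have local accuracy $1-\delta_n$, where $\delta_n\in(0,1]$. Suppose that

$$t\le\frac14\qquad\text{and}\qquad\frac t{1-t}\le\frac{2s_n\delta_n^2}{1+\delta_n}\quad\text{for all }n. \tag{5}$$

Then the common price $t$ remains an equilibrium, with the same outcome, when each $q_n$ is replaced by $\max\{q_n,1-\delta_n\}$.

Under (5), the coordinator withholds only improvements that FL itself created. We next turn to the converse.

*Theorem 3:* Consider any equilibrium of any release, possibly random, in which organization 1 is a majority earner.

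1) Under Assumption 1, if $R<r^*$, the equilibrium does not match money.
2) With or without Assumption 1,

$$L\ge c_H\Big(\sqrt{R_1}-\sqrt{R-R_1}\Big)^2,\qquad c_H=\inf_{0<\sigma\le1}\frac{\ell(\sigma)}{\sigma^2h(\sigma)} . \tag{6}$$

For uniform valuations, $c_H=1/2$. Proposition 2 then gives $L\ge R/10$ in every pure equilibrium of a scalar release, whereas Algorithm 1 loses only $t^2/2\le2R^2$. Bound (6) also determines the worst-case cost of doing without money.

*Corollary 1:* For uniform valuations, every $\boldsymbol R\ge0$ with $0<R\le r^*$ is the expected equilibrium revenue vector of a random release whose welfare is at least $\sqrt3/2$ times the best monetary welfare at $\boldsymbol R$. No larger constant holds for all $\boldsymbol R$.

### C. Stage I—Organization FL Coalition

Let $v(\mathcal S)$ be the total revenue that coalition $\mathcal S$ expects if it leaves.

*Definition 3:* An outcome of the grand coalition is *core stable* if $\sum_{n\in\mathcal S}R_n\ge v(\mathcal S)$ for every nonempty $\mathcal S\subsetneq\mathcal N$.

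As in [1], only proper subsets can block the grand coalition. Unlike [1], we allow them to redistribute their revenue. Our leading specification is

$$v(\mathcal S)=r^*\max\{A(\mathcal S)-A(\mathcal N\setminus\mathcal S),\,0\}. \tag{7}$$

This is the monopoly revenue of $\mathcal S$ when the remaining organizations offer their joint model for free. If at least two remain and all deploy that model, price competition produces this response. If only one remains, (7) expresses a worst-case belief, in the spirit of [3].

*Theorem 4:* Let Assumption 1 hold.

1) For any $v$, if some monetary mechanism is core stable, then so is a pure equilibrium of some release. Suppose also that every organization can be swapped with some other organization without changing $v$. Then such an equilibrium attains the largest customer surplus and the largest welfare of all core stable monetary mechanisms.

2) Let $v$ be given by (7), with $A(\mathcal S)=F(\sum_{n\in\mathcal S}d_n)$. Here the data shares $d_n\in(0,1/2]$ sum to 1, and $F$ is concave and nondecreasing with $F(0)=0$ and $F(1)=1$. Let $d=\min_nd_n$ and suppose $a=F(d)<1$. Then
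$$R_n=d_n\,r^*\,\frac{1-a}{1-d}$$
is core stable, and a pure equilibrium of some release matches money at this vector.

3) In 2), let valuations be uniform, $d_n=1/N$, and $N\ge4$. Separate training gives zero prices and customer surplus $a/2$. The outcome in 2) has
$$C\ge\frac a2+\frac{N-4}{8(N-1)}(1-a),$$
whereas every core stable pure equilibrium of a scalar release has $C\le a/2-(1-a)/3$.

Theorem 4 answers Question 2. In the setting of part 3), a loss of customer surplus is unavoidable under stable scalar differentiation, and task-dependent differentiation removes it.

## VII. NUMERICAL RESULTS

We evaluate our formulas on the CIFAR-10 accuracies in [1, Table VI]; no new models were trained. The local accuracies are 60.85%, 63.94%, and 59.32%. For the joint model we use 86.55%, the lowest of the three reported values. Valuations are uniform on $[0,10^4]$, and the separate-training equilibrium is recomputed in our model.

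We choose the target $\boldsymbol R=(50,100,50)$, which improves on separate training for all three organizations. In normalized units, $t\approx0.0237$. Condition (5) holds, so the organizations may keep their local models.

**TABLE I. Outcomes for the Accuracies Reported in [1]**

| Arrangement | Revenues | Customer surplus | Welfare |
|---|---|---|---|
| Separate training | (11.2, 95.1, 1.8) | 3057 | 3165 |
| Any scalar release with pure prices paying each at least 50 | total ≥ 1250 | ≤ 2953 | ≤ 4203 |
| Algorithm 1 | (50, 100, 50) | 4125 | 4325 |
| Best monetary mechanism | (50, 100, 50) | 4125 | 4325 |

The second row follows from (1), (2), and (6).

*Observation 1:* In this example, Algorithm 1 raises every organization's revenue and increases customer surplus by about 35%. Any scalar release that meets the same targets with pure prices lowers customer surplus.

## VIII. DISCUSSIONS

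### A. More General Valuation Distribution

Exact optimality was proved under Assumption 1. The threshold of one half persists in an approximate form for other densities, including the truncated normal used in [1].

*Theorem 5:* Let $h$ be continuous and positive on $[0,1]$. Fix shares $s_n\ge0$ that sum to 1, and let $R_n=s_nR$ with $0<R\le r^*/2$.

1) If $\max_ns_n\le1/2$, some release has a mixed equilibrium with these revenues and $L\le K R^2\big(1+\ln(r^*/R)\big)$, where $K$ depends only on $H$.
2) If $\max_ns_n>1/2$, every equilibrium of every release with these revenues has $L\ge cR$, where $c>0$ depends only on $H$ and the shares.

### B. Equilibrium Selection and Timing

We do not prove that the equilibrium of Theorem 2 is unique. The revenue guarantee covers all equilibria, but the welfare and customer surplus statements concern the common price $t$.

At fixed rival prices, no organization gains by deploying less accuracy than it is given. We do not analyze public commitments to further degradation made before pricing.

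### C. Tasks and Purchase Decisions

The construction requires finely divisible tasks and control of accuracy on each. Achieving this with a particular architecture is a separate problem. The construction also uses the option to abstain, so Theorem 1 makes no claim about the competitive model of [1] in which every customer must buy.

## IX. CONCLUSION

Under concave demand and below the monopoly revenue, task-dependent differentiation can replace transfers and price control exactly when no organization is to earn most of the revenue. The degraded models then restrain prices without ever being bought. For symmetric organizations, this gives the best stable outcome that any monetary mechanism could achieve.

Open problems include the exact minimum welfare loss for each revenue vector with a majority earner, and implementation of the benchmark as a unique equilibrium.

## APPENDIX

Under Assumption 1, $H$ is convex on $[0,1]$. Hence, for $\sigma\in[0,1]$,

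$$H(\sigma)\le\sigma h(\sigma),\qquad H(\sigma)\le\sigma,\qquad(1-\sigma)h(\sigma)\le\bar H(\sigma). \tag{8}$$

The last inequality gives $r'=\bar H-\sigma h>0$ on $[0,1/2)$, so $t^*\ge1/2$.

### A. Proof of Proposition 1

Condition on the task and on the planner's randomization. Let $y(\theta)\in[0,1]$ be the expected accuracy chosen by type $\theta$, and let $U(\theta)$ be her payoff. Optimal choice implies that $y$ is nondecreasing and $U(\theta)=U(0)+\int_0^\theta y$. Voluntary purchase gives $U(0)\ge0$.

Write $y(\theta)=\mu([0,\theta])$ almost everywhere, where $\mu$ is a probability measure on $[0,1]$ with any unused mass placed at 1. By Fubini's theorem, receipts equal $\int r\,d\mu-U(0)$ and the loss equals $\int\ell\,d\mu$. Both identities persist when $\mu$ and $U(0)$ are averaged over the conditioning. Thus $R\le r^*$, with equality only if $\mu$ is concentrated at $t^*$ and $U(0)=0$. This settles the case $t=t^*$.

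For $t<t^*$, put $\lambda=th(t)/r'(t)>0$. The derivative of $\ell-\lambda r$ is $(1+\lambda)\sigma h(\sigma)-\lambda\bar H(\sigma)$, which is strictly increasing and vanishes at $t$. Therefore

$$L=\int\ell\,d\mu\ge\ell(t)+\lambda\Big(\int r\,d\mu-r(t)\Big)\ge\ell(t).$$

Equality requires $\mu$ to be concentrated at $t$, and then $R\ge r(t)$ forces $U(0)=0$. This is the stated outcome, which does attain equality. ∎

### B. Proof of Proposition 2

Two organizations with positive revenue cannot make the same offer, since either would gain from a small price cut. The organizations with positive revenue thus serve disjoint intervals of types. Number them from the highest interval downward, and let $B_k$ be the total revenue of those after the $k$th, with $B_0=R$.

Suppose $B_k>0$ for some $k\ge1$. Let $\sigma$ be the lower endpoint of the $k$th interval, and let $(q_k-g,p')$ be the accuracy and price chosen just below $\sigma$. Then $g>0$ and $p_k=p'+g\sigma$. Payments are nondecreasing in type, so $B_k\le p'H(\sigma)$.

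A small price cut $\varepsilon$ gains organization $k$ the types in $(\sigma-\varepsilon/g,\sigma)$. Since the cut is unprofitable, its demand is at least $p_kh(\sigma)/g$. By (8),

$$R_k\ge\frac{(p'+g\sigma)^2h(\sigma)}g\ge4p'\sigma h(\sigma)\ge4B_k .$$

Hence $B_{k-1}\ge5B_k$, which also holds when $B_k=0$. Iterating gives $B_k\le5^{-k}R$. Reordering by revenue cannot increase the tail sums. ∎

### C. Proof of Lemma 1

For $g\in(0,b]$, the function $D_g$ is Lipschitz and vanishes on $[g,\infty)$. On $[0,g)$, its right derivative is $-k_g$, where

$$k_g(\varepsilon)=\begin{cases}h(t+\varepsilon),&0\le\varepsilon<tg/(1-g),\\ h(\varepsilon/g)/g,&tg/(1-g)\le\varepsilon<g.\end{cases}$$

The second range is nonempty because $g<1-t$. By Assumption 1, $k_g$ is nondecreasing, and it tends to $h(1)/g$ as $\varepsilon\uparrow g$. Thus $gk_g/h(1)$ is a CDF on $[0,g)$.

Let $T'$ denote the right derivative of $T$. Define a decreasing Markov chain on $[0,b]$, absorbed at 0, by

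$$\Pr(G_0>\varepsilon)=\frac{T'(\varepsilon)}{T'(0)},\qquad\Pr(G_{i+1}\le\varepsilon\mid G_i=g)=\frac{gk_g(\varepsilon)}{h(1)}\quad(0\le\varepsilon<g).$$

The first formula defines a law on $(0,b]$ because $T$ is convex and vanishes from $b$ onward. For Borel sets $B\subseteq(0,b]$, put

$$\Gamma(B)=\frac{|T'(0)|}{h(1)}\sum_{i\ge0}\mathbb E\big[G_i\mathbf 1\{G_i\in B\}\big]. \tag{9}$$

Fix $\varepsilon>0$. From any state above $\varepsilon$, the chain jumps to 0 with probability at least $\varepsilon h(t)/h(1)$. So if $G_0>\varepsilon$, almost surely exactly one index satisfies $G_{i+1}\le\varepsilon<G_i$, and otherwise none does. Consequently,

$$\int\mathbf 1\{g>\varepsilon\}k_g(\varepsilon)\,\Gamma(dg)=|T'(0)|\sum_{i\ge0}\Pr(G_{i+1}\le\varepsilon<G_i)=-T'(\varepsilon).$$

Integrating from $\varepsilon$ to infinity and applying Tonelli's theorem gives $\int D_g(\varepsilon)\Gamma(dg)=T(\varepsilon)$ for all $\varepsilon\ge0$. Since $D_g(0)=\bar H(t)=T(0)$, the measure $\Gamma$ has total mass 1. ∎

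### D. Proof of Theorem 2

*Step 1: The algorithm is well defined.* The ratio $\rho/r$ is positive and continuous on $[t,1)$, strictly decreasing on $[t,t^*]$, and tends to infinity at 1. Its minimum is therefore attained, and

$$t^*-t\le b<1-t,\qquad\frac{R-\kappa}{r^*}\le\alpha\le\frac R{r^*}<1. \tag{10}$$

The function $\rho(p)/p=(R-\kappa t^2)/p+2\kappa t-\kappa p$ is convex, and $\bar H$ is concave on $[0,1]$. So $T$ is convex on $[0,b]$. It is nonnegative with $T(b)=0$, so its extension by zero is convex. Also $T(0)=\bar H(t)$ and $T'(0)$ is finite. Lemma 1 applies, and since $D_1(\varepsilon)=\bar H(t+\varepsilon)$,

$$\int D_g(\varepsilon)\,\Lambda(dg)=\begin{cases}\rho(t+\varepsilon)/(t+\varepsilon),&\varepsilon\le b,\\ \alpha\bar H(t+\varepsilon),&\varepsilon\ge b.\end{cases} \tag{11}$$

*Step 2: Choice of $\kappa$.* We require

$$\frac\kappa t+\frac{2h(t)\,(r'(t)+\kappa)}{tR}<\frac{2R}{t^3},\qquad\Big(2-\frac{R-\kappa}{r^*}\Big)(2R-r^*)<R. \tag{12}$$

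By continuity, it suffices to check these at $\kappa=0$.

With $y=h(t)/\bar H(t)>0$, the first inequality becomes $y(1-ty)<1$. This is clear if $y\le1$. If $y>1$, then $y(1-ty)<y(1-t)\le1$ by (8).

With $w=R/r^*\in(0,1)$, the second becomes $5-2w-2/w<1$, which holds because $w+1/w>2$.

*Step 3: The proposed outcome and price increases.* When all prices equal $t$, every customer with $\theta>t$ buys from the owner of her task, and the rest abstain. Organization $n$ earns $s_nR$, and the loss is $\ell(t)$. An organization with $s_n=0$ earns nothing at any price, so assume $s_n>0$.

At a price $p>t$, organization $n$ sells only on the tasks it owns. By (11), it earns $s_n\rho(p)$ if $p\le t+b$. It earns $s_n\alpha r(p)\le s_n\rho(p)$ if $t+b<p<1$, and nothing if $p\ge1$. In each case it earns at most $s_nR$, and strictly less when $\kappa>0$.

*Step 4: Small gaps are rare.* For $0<u\le b$, we have $D_g(u)=0$ if $g\le u$, and $D_g(u)\le\bar H(t+u)$ otherwise. By (11) and the concavity of $r$,

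$$\Lambda((0,u])\le1-\frac{\rho(t+u)}{r(t+u)}\le1-\frac{R-\kappa u^2}{R+r'(t)u}\le\frac{(r'(t)+\kappa)u}R .$$

Since $\Lambda$ has no mass in $(b,1)$, it follows that

$$\Lambda((0,u))\le\frac{(r'(t)+\kappa)u}R\qquad\text{for all }u\in(0,1]. \tag{13}$$

*Step 5: Small price cuts.* A zero price earns nothing, so let organization $n$ charge $t-\varepsilon$ with $0<\varepsilon<t$. Write its demand as $s_nQ(\varepsilon)$.

On a task it owns, it sells to a mass $\bar H(t-\varepsilon)$. On a task it challenges with gap $g<1$, it sells to the types between $(t-\varepsilon)/(1-g)$ and $\varepsilon/g$. This interval has positive length only if $g<\varepsilon/t$. Hence

$$Q(\varepsilon)\le\int\Big[\bar H(t-\varepsilon)+\mathbf 1\{g<\varepsilon/t\}\big(\bar H(t-\varepsilon)-\bar H(\varepsilon/g)\big)\Big]\Lambda(dg). \tag{14}$$

Suppose $\varepsilon\le t^*-t$. If $g\ge\varepsilon/t$, concavity bounds the integrand by

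$$2\bar H(t)-\bar H(t+\varepsilon)\le2\bar H(t)-D_g(\varepsilon).$$

If $g<\varepsilon/t$, we use $\bar H(t-\varepsilon)\le\bar H(t)+\varepsilon h(t)$ and $\bar H(\varepsilon/g)\ge D_g(\varepsilon)$. The integrand is then at most $2\bar H(t)-D_g(\varepsilon)+2\varepsilon h(t)$. By (10) and (11),

$$Q(\varepsilon)\le\frac{2R}t-\frac{R-\kappa\varepsilon^2}{t+\varepsilon}+2\varepsilon h(t)\,\Lambda((0,\varepsilon/t)). \tag{15}$$

Now (13) and the first inequality in (12) give

$$Q(\varepsilon)\le\frac{2R}t-\frac R{t+\varepsilon}+\frac{2R\varepsilon^2}{t^3}<\frac R{t-\varepsilon},$$

where the last step uses

$$\frac1{t-\varepsilon}+\frac1{t+\varepsilon}-\frac2t=\frac{2\varepsilon^2}{t(t^2-\varepsilon^2)} .$$

The cut is strictly unprofitable.

*Step 6: Large price cuts.* Suppose $t^*-t<\varepsilon<t$. By (14), $Q(\varepsilon)\le(2-\alpha)\bar H(t-\varepsilon)$. Since $r$ is concave and increasing on $[0,t^*]$,

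$$0<r(t-\varepsilon)\le r(2t-t^*)\le2R-r^* .$$

The deviation earns at most $s_n(2-\alpha)(2R-r^*)$, which is less than $s_nR$ by (10) and (12). This completes the proof of 1) and 2).

*Step 7: The guarantee.* On a mass $s_n\alpha$ of tasks, organization $n$ is the only one with positive accuracy. Charging $t^*$ therefore earns at least $s_n\alpha r^*\ge s_n(R-\kappa)$. ∎

### E. Proof of Proposition 3

At the common price $t$, the owner still has strictly the highest accuracy, so the outcome is unchanged. Rivals' local models can only reduce a deviator's demand, and we ignore them.

Write $\delta=\delta_n$. The deviator's own local model attracts nobody at a price of at least $t$. At the price $(1-e)t$ with $0<e<1$, it attracts additional customers only among types satisfying

$$\theta(1-\delta)\ge(1-e)t\qquad\text{and}\qquad\theta\delta\le et .$$

This set is null if $e\le\delta$, and then Theorem 2 applies. If $e>\delta$, its mass is at most $et/\delta$ by (8).

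Since $t\le1/4\le t^*/2$, bound (15) holds with $\varepsilon=et$. Put $\tau=t/(1-t)$. By (8), both $h(t)$ and 1 are at most $\bar H(t)/(1-t)$. Total demand is therefore at most

$$s_n\bar H(t)\left[2-\frac1{1+e}+e\tau\Big(2+\frac1{s_n\delta}\Big)\right].$$

By $s_n\le1/2$ and (5), the last term in brackets is at most $e\tau(1+\delta)/(s_n\delta)\le2e\delta<2e^2/(1-e^2)$. The bracket is thus less than $1/(1-e)$, and the deviation earns less than $s_nR$. ∎

### F. Proof of Theorem 3

Put $R_{-1}=R-R_1$. A *state* consists of a realized release, a price vector, and a task. It determines offers $(q_j,p_j)$, where $(q_0,p_0)=(0,0)$ denotes abstention. Expectations below are over states.

*Step 1: Two equilibrium inequalities.* For $\varepsilon,\eta\in(0,1)$, define in each state

$$\Phi_\varepsilon=\frac{p_1}\varepsilon\cdot(\text{mass that 1 loses by charging }(1+\varepsilon)p_1),$$

$$\Psi_\eta=\sum_{j\ge2}\frac{p_j}\eta\cdot(\text{mass that }j\text{ gains by charging }(1-\eta)p_j).$$

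Each deviation is unilateral. No organization gains by rescaling its price, so

$$\mathbb E\Phi_\varepsilon\ge\frac{R_1}{1+\varepsilon},\qquad\mathbb E\Psi_\eta\le\frac{R_{-1}}{1-\eta}. \tag{16}$$

If two organizations share an offer that earns positive revenue in a state, then $\Psi_\eta\to\infty$ there as $\eta\to0$. By Fatou's lemma, such states have probability zero, and we discard them.

*Step 2: The marginal customer.* Consider a state in which organization 1 earns positive revenue, so that $0<p_1\le1$. Let

$$V(\theta)=\max_{j\ne1}(\theta q_j-p_j),\qquad\Delta(\theta)=\theta q_1-p_1-V(\theta),$$

where the maximum includes $j=0$. The function $\Delta$ is concave, piecewise linear, and negative at 0. By Step 1, it does not vanish on an interval. It is therefore positive on an interval with left endpoint $\sigma\in(0,1)$.

Let $(q_1-g,p')$ be the offer attaining $V$ just to the right of $\sigma$. Then $g>0$ and $p_1-p'=g\sigma$. Set

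$$X=\frac{p_1^2h(\sigma)}g,\qquad Y=\frac{p'^2h(\sigma)}g,$$

and set $X=Y=0$ in all other states. In every state, let $Z$ be the lower limit, as $\eta\to0$, of the part of $\Psi_\eta$ that comes from customers who were paying nothing. We claim that

$$\mathbb E[Y+Z]\le R_{-1},\qquad R_1-R_{-1}\le\mathbb EX-\mathbb E[Y+Z]. \tag{17}$$

*Step 3: Proof of (17).* Fix $\beta\in(0,1)$ and put $\eta=\varepsilon/\beta$, with $\varepsilon<\beta$. Call a customer lost by organization 1 *near* if her best alternative $j$ has $p_j>\beta p_1$, and *far* otherwise. Split $\Phi_\varepsilon=\Phi^{\rm near}_\varepsilon+\Phi^{\rm far}_\varepsilon$ accordingly. Let $I_\beta$ be the indicator that organization 1 earns positive revenue and $p'\le\beta p_1$.

A near customer has $\Delta(\theta)\le\varepsilon p_1<\eta p_j$. She would therefore also switch to $j$ after $j$'s price cut. These gains contribute at least $\beta^2\Phi_\varepsilon^{\rm near}$ to $\Psi_\eta$.

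For a far customer with alternative $j$, consider the affine function $u\mapsto u(q_1-q_j)-(p_1-p_j)$. It dominates $\Delta$, so it is nonnegative at $\sigma\le1$. Its slope is consequently at least $p_1-p_j\ge(1-\beta)p_1$. Its value at the customer's type is at most $\varepsilon p_1$, so that type lies in $[\sigma,\sigma+\varepsilon/(1-\beta)]$. It follows that

$$\Phi^{\rm far}_\varepsilon\le\frac{\max h}{1-\beta},\qquad\Phi^{\rm far}_\varepsilon\to XI_\beta\quad(\varepsilon\to0).$$

If $I_\beta=1$ and $p'>0$, a rival making the offer $(q_1-g,p')$ gains the types in $(\sigma,\sigma+\eta p'/g)$ for small $\eta$. This contribution to $\Psi_\eta$ tends to $Y$. It is disjoint from the near contribution, and both are disjoint from the contribution defining $Z$.

Apply (16), using bounded convergence for $\Phi^{\rm far}_\varepsilon$ and Fatou's lemma for the gains. Since $\Phi_\varepsilon^{\rm near}\ge0$, we obtain

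$$R_{-1}\ge\beta^2\max\{R_1-\mathbb E[XI_\beta],\,0\}+\mathbb E[YI_\beta]+\mathbb EZ .$$

As $p'<p_1$, monotone convergence for $\beta\uparrow1$ gives (17).

*Step 4: Proof of 1).* Suppose the equilibrium matches money, with $R=r(t)$ and $t<t^*$. By Proposition 1 and Step 1, in almost every state a single organization sells accuracy 1 at price $t$ to all types above $t$. The lower types pay nothing and have zero payoff. The seller is organization 1 with probability $s=R_1/R>1/2$.

If another organization is the seller, then $X=Y=0$. Its price cut gains the types in $((1-\eta)t,t)$, so $Z\ge t^2h(t)$.

If organization 1 is the seller, then $\sigma=t$ and $p'=(1-g)t$. When $g<1$, a cut by the rival offering $(1-g,p')$ also gains the types in $((1-\eta)t,t)$. Thus $Z\ge(1-g)t^2h(t)$, which is trivially true when $g=1$. Therefore

$$X-Y-Z\le t^2h(t)\left[\frac{1-(1-g)^2}g-(1-g)\right]=t^2h(t).$$

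Now (17) gives $(2s-1)r(t)\le(2s-1)t^2h(t)$. This contradicts $r(t)-t^2h(t)=tr'(t)>0$.

*Step 5: Proof of 2).* In a state of Step 2, the convexity of $V$ shows that types below $\sigma$ receive accuracy at most $q_1-g\le1-g$. The loss in that state is at least

$$g\ell(\sigma)\ge c_H\,g\sigma^2h(\sigma)=c_H\big(\sqrt X-\sqrt Y\big)^2 .$$

Let $m=\mathbb EY\le R_{-1}$. By the triangle inequality in $L^2$ and (17),

$$\Big(\mathbb E\big(\sqrt X-\sqrt Y\big)^2\Big)^{1/2}\ge\sqrt{R_1-R_{-1}+m}-\sqrt m\ge\sqrt{R_1}-\sqrt{R_{-1}} .$$

The last step holds because the middle expression decreases in $m$. This proves (6). ∎

### G. Proof of Corollary 1

Here $r^*=1/4$ and $R=t(1-t)$. With probability $4R_n$, give the full model to organization $n$ and accuracy 0 to the others. With the remaining probability, give the full model to everyone, and let prices be zero. Expected revenues are $\boldsymbol R$, and $L=R/2$.

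The ratio of welfare to the monetary optimum is $(1-t+t^2)/(1-t^2)$. Its minimum is $\sqrt3/2$, attained at $t=2-\sqrt3$. For this $t$ and $\boldsymbol R=(R,0,\dots,0)$, bound (6) gives $L\ge R/2$ for every random release, so the constant is sharp. ∎

### H. Proof of Theorem 4

1) A stable monetary revenue vector has $R\le r^*$. If $R=0$, give everyone the full model and take zero prices. Otherwise, give organization $n$ accuracy $R/r^*$ on an exclusive fraction $R_n/R$ of the tasks and 0 elsewhere. Monopoly pricing then yields the same vector.

For the second claim, take a nonnegative stable vector of least total revenue. Average it over the group of permutations that preserve $v$. The result is stable and has the same total. Each coordinate equals some other coordinate, so there is no majority earner.

If the total is zero, the zero-price outcome is optimal. Otherwise, Theorem 1 matches money at this vector. Proposition 1 and (1) show that no stable monetary mechanism has greater welfare or customer surplus.

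2) Let $\mathcal S$ be nonempty and proper, and put $u=\sum_{n\in\mathcal S}d_n\le1-d$. By concavity,

$$v(\mathcal S)\le r^*\big(1-F(1-u)\big)\le r^*u\,\frac{1-a}{1-d}=\sum_{n\in\mathcal S}R_n .$$

Concavity also gives $a\ge d$, so $0<R\le r^*$. Since $d_n\le1/2$, Theorem 1 applies.

3) Here $R=N(1-a)/(4(N-1))$, and $L=t^2/2\le R/2$ because $t\le1/2$. By (1), $C\ge1/2-3R/2$, which is the stated lower bound.

Now take a stable pure equilibrium of a scalar release. By stability and concavity, the organizations other than the top earner together receive at least

$$\frac{F(1-1/N)-a}4\ge\frac{N-2}{4(N-1)}(1-a)\ge\frac{1-a}6 .$$

Proposition 2 gives $R\ge5(1-a)/6$. Hence $C\le1/2-R\le a/2-(1-a)/3$. ∎

### I. Proof of Theorem 5

Part 2) follows from (6), since $c_H\ge\min h/(2\max h)>0$.

For 1), we adapt the mixed equilibrium of [17]. Assign owners and challengers as in Algorithm 1, and put $\alpha=R/r^*\le1/2$. Independently of $z$, give the challenger accuracy 0 on a fraction $\alpha$ of the tasks and accuracy 1 on the rest.

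For $y\in[0,r^*]$, let $P(y)$ be the least price with $r(P(y))=y$. This function is strictly increasing. Each organization independently posts $P(\xi)$, where $\xi$ has the atomless law

$$\Pr(\xi>y)=\frac{R/y-\alpha}{2(1-\alpha)},\qquad\frac R{2-\alpha}\le y\le r^* .$$

A price $p$ with $r(p)=y$ satisfies $p\ge P(y)$. It therefore earns organization $n$ at most

$$s_ny\big[\alpha+2(1-\alpha)\Pr(\xi>y)\big]\le s_nR .$$

Both bounds are equalities at the prices $P(\xi)$. This is thus an equilibrium with the required revenues.

On every task, the full model is sold at a price $P(\zeta)$, where $\zeta$ is the owner's draw or the smaller of two draws. Since $\Pr(\xi>y)\le R/y$ for all $y>0$, we have $\Pr(\zeta>y)\le\alpha R/y+R^2/y^2$. Hence

$$\mathbb E\zeta^2\le R^2+\int_R^{r^*}2y\Big(\frac{\alpha R}y+\frac{R^2}{y^2}\Big)dy\le R^2\big(3+2\ln(r^*/R)\big).$$

Finally, $P(y)\le y/\bar H(P(r^*))$ and $\ell(p)\le p^2\max h/2$. So $L=\mathbb E\,\ell(P(\zeta))$ is at most $\mathbb E\zeta^2$ times a constant that depends only on $H$. ∎
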